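# Minimax Swap Multicalibration of Elicitable Properties over Online Learnable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Luo, Senapati and Sharan [HLSS25] showed that an online agnostic learner for a class $\mathcal F$ suffices to swap multicalibrate any elicitable property with a $\rho$-Lipschitz identification function. With a $\sqrt n$-regret learner, their $\ell_r$ error after $T$ rounds is $\tilde O(\rho^rT^{1/(r+1)})$ for $r\ge2$. This bound is polynomial in $\rho$, and no choice of their discretization makes it nontrivial once $\rho\ge T$.

Under the same hypotheses, we give an oracle-efficient algorithm with sublinear error for every $\rho\le\exp(T^{o(1)})$. For a learner with regret $\sqrt{dn}$, its expected $\ell_2$ error is $O(Td/\log(2+\Lambda))$, where $\Lambda=\log T/\log(2+\log_T\rho)$. A second algorithm has expected error $O((\rho d)^{2/3}T^{1/3})$, with no logarithmic factors. We prove lower bounds that match up to constants, which determines the minimax rate outside a window $\rho=T^{1+o(1)}$. For example, with constant $d$ the rate is $\Theta(T^{1/3})$ at $\rho=2$ and $\Theta(T/\log\log T)$ at $\rho=T^2$. The results extend to $\ell_r$ errors and to learners with regret $n^\alpha$.

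## 1 Introduction

A forecaster is calibrated if its predictions are accurate on the rounds where they are made. Multicalibration [HKRR18] asks that this accuracy survive reweighting the rounds by any function in a class $\mathcal F$. Swap multicalibration [GKR23] further lets that function depend on the predicted value. Noarov and Roth [NR23] showed that, under regularity conditions, the statistics that can be multicalibrated are exactly the elicitable ones, such as means, quantiles and expectiles. This paper asks how quickly they can be swap multicalibrated when all we know about $\mathcal F$ is that it can be learned online.

### 1.1 Online Swap Multicalibration

An elicitable property $\Gamma$ comes with an *identification function* $V:[0,1]\times\mathcal Y\to[-1,1]$. Its average $V(p,Y):=\mathbb E_{y\sim Y}V(p,y)$ vanishes at $p=\Gamma(Y)$. For the mean, $V(p,y)=p-y$. For the median, $V(p,y)=\mathbb I[y\le p]-\frac12$.

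In round $t\in[T]$, an adaptive adversary chooses a context $x_t\in\mathcal X$ and a label distribution $Y_t$. The forecaster sees $x_t$, predicts a possibly random $p_t\in[0,1]$, and then sees an independent draw $y_t\sim Y_t$. Let $n_p$ be the number of rounds with prediction $p$. For $\mathcal F\subseteq[-1,1]^{\mathcal X}$ and $r\ge1$, the error is
$$
\mathsf{SMCal}_r:=\sum_{p:\,n_p>0}n_p\sup_{f\in\mathcal F}\Big|\frac1{n_p}\sum_{t:\,p_t=p}f(x_t)V(p,y_t)\Big|^r .
$$

### 1.2 The Role of the Lipschitz Constant

We use the regularity condition of [HLSS25].

**Assumption 1.** For some $\rho\ge1$ and every $t$, the map $p\mapsto V(p,Y_t)$ is $\rho$-Lipschitz, and $V(0,Y_t)\le0\le V(1,Y_t)$.

For means one can take $\rho=1$. For quantiles, $\rho$ bounds the density of the label, and it can far exceed the horizon. For instance, an arbitrary $b$-bit label with uniform tie-breaking noise has $\rho=2^b$. A guarantee polynomial in $\rho$ then needs exponentially many rounds in the length of a label.

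### 1.3 Related Work

After results for means and quantiles [GJRR24] and for linear classes [LSS25], the following theorem was proved in [HLSS25]. If $\mathcal F$ has an online agnostic learner with regret $\tilde O(n^\alpha\mathsf{Comp}(\mathcal F))$, then for $r\ge2$, with high probability,
$$
\mathsf{SMCal}_r=\tilde O\Big(\big(\rho^r+\mathsf{Comp}(\mathcal F)^r\big)T^{\frac1{r+1}}+\mathsf{Comp}(\mathcal F)^r\,T^{1-\frac{(1-\alpha)r^2}{r+1}}\Big).\tag{1}
$$
The closest subsequent work is as follows.

- Collina, Lu, Noarov and Roth proved a $\tilde\Omega(T^{2/3})$ lower bound for online $\ell_1$ mean multicalibration [CLNR26a]. Batch sample complexity is studied in [CLNR26b, Oko26].
- Farina and Perdomo [FP26] gave a general reduction from multicalibration, including its swap version, to online learning. Huang, Morgenstern, Roth and Zhang [HMRZ26] refine the prediction grid adaptively to obtain better rates on easy instances.
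- Hu, Schneider and Wu [HSW26] dispense with Assumption 1 for a different, non-contextual error, namely the swap regret of a convex scoring function.
- Non-contextual mean calibration is governed by the sign preservation game [QV21, DDF+25, Noa26, Zou26]. Zou [Zou26] also gives sharp asymptotics for boards much longer than the play, which is the range relevant here.

The bound (1) rests on making the rounding error small in each round, which requires more than $\rho$ grid points. When $\rho\ge T$, each point might be used only once, and then no learner can help. This suggests the following question.

> *Does online learnability of $\mathcal F$ still imply swap multicalibration when $\rho\ge T$, and what is the best guarantee that the hypotheses of (1) allow?*

### 1.4 Contributions

**Definition 1 (Online agnostic learner [BPS09]).** In step $i$, the learner outputs a function $q_i:\mathcal X\to[-1,1]$ and is then fed a pair $(x_i,\kappa_i)\in\mathcal X\times[-1,1]$. It has regret $\mathsf{Reg}(n)$ if, for every sequence and every $n$,
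$$\sup_{f\in\mathcal F}\sum_{i\le n}\kappa_if(x_i)\le\sum_{i\le n}\kappa_iq_i(x_i)+\mathsf{Reg}(n).$$

As in [HLSS25], the learner is deterministic.

**Assumption 2.** The forecaster has a learner with $\mathsf{Reg}(n)\le d^{\beta}n^{\alpha}$, where $d\ge1$, $\alpha\in[\frac12,1)$ and $\beta:=1-\alpha$.

Thus $d^\beta$ plays the role of $\mathsf{Comp}(\mathcal F)$. Logarithmic factors in the regret can be absorbed by increasing $d$, or by increasing $\alpha$ slightly. Define
$$
\Lambda:=\frac{\log T}{\log(2+\log\rho/\log T)},\qquad r^\star:=1+\frac1\beta\ge3 .
$$
Hidden constants depend only on $r$ and $\alpha$.

**Theorem 1 (Upper bounds).** *Let Assumptions 1 and 2 hold, and let $r\ge1$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.*

*(a) Algorithm 1 achieves*
$$
\mathsf{SMCal}_r=O\bigg(T\Big(\frac{d}{\log(2+\Lambda)}\Big)^{\beta r}+\sqrt{T\log\tfrac2\delta}\bigg).
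$$

*(b) For $r<r^\star$, Algorithm 2 achieves*
$$
\mathsf{SMCal}_r=O\bigg(T\Big(\frac{\rho\,(d+\log\frac1\delta)}{T}\Big)^{r/r^\star}\bigg).
$$
*For $r\ge r^\star$, it achieves $O(\rho(d+\log\frac T\delta)\log T)$.*

*The two displayed bounds also hold in expectation, with the $\delta$ terms removed. Both algorithms make $O(\log T\log(\rho T))$ calls to the learner per round and otherwise use $\mathrm{poly}(T,\log\rho)$ arithmetic operations.*

**Theorem 2 (Lower bounds).** *Let $\Gamma$ be the median, and let $T$ exceed an absolute constant. Fix $d\ge1$, $\alpha\in[\frac12,1)$ and $r\ge1$. In each case below, there are a class satisfying Assumption 2 and an oblivious adversary satisfying Assumption 1 such that the bound holds for every forecaster.*

*(a) If $\rho\ge T^{1+2/\log\log T}$, then $\mathbb E\,\mathsf{SMCal}_r=\Omega\big(T\min\{1,d/\log(2+\Lambda)\}^{\beta r}\big)$.*

*(b) If $2\le\rho\le T/\log^2T$, then $\mathbb E\,\mathsf{SMCal}_r=\Omega\big(T\min\{1,\rho d/T\}^{r/r^\star}\big)$.*

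Since $\mathsf{SMCal}_r\le T$ always, the theorems match up to constants, for all $r$ in part (a) and for all $r<r^\star$ in part (b).

| Regime | Bound (1) | Minimax rate (this paper) |
|---|---|---|
| $\alpha=\frac12$, $\rho=T^a$ with $a>1$ fixed | trivial | $\Theta(T/\log\log T)$ |
| $\alpha=\frac12$, $T^2\le\rho\le\exp(T^{o(1)})$ | trivial | $\Theta(T/\log\Lambda)=o(T)$ |
| $\alpha=\frac12$, $2\le\rho\le T/\log^2T$ | $\tilde O(\rho^2T^{1/3})$ | $\Theta(\rho^{2/3}T^{1/3})$ |
| $\alpha>\frac12$, $\rho\ge2$ fixed | $\tilde O(T^{(4\alpha-1)/3})$ | $\Theta(T^{\alpha/(2-\alpha)})$ |

*Table 1: $\ell_2$-swap multicalibration error for constant $d$.*

Part (a) is the main contribution. For every fixed class and accuracy, it reduces the number of rounds from polynomial to polylogarithmic in $\rho$. When $\alpha=\frac12$, for example, expected $\ell_1$ error $\varepsilon T$ is reached within $(2+\log\rho)^{\exp(O(d/\varepsilon^2))}$ rounds. By Theorem 2(a), the exponential in the exponent is necessary. The class may be infinite-dimensional, and $V$ need not be monotone.

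**Remark 1 (Tuning).** The algorithm of [HLSS25] does not know $\rho$, $\delta$ or the regret bound, whereas Algorithm 2 uses all three. Retuning their grid with this knowledge gives the rate in (b) up to logarithms when $r\le1/\beta$, but gives nothing for $\rho\ge T$. Algorithm 1 needs only $T$ and an upper bound on $\rho$.

**Remark 2 (What is not settled).** Our bounds do not match throughout the window $T/\log^2T<\rho<T^{1+2/\log\log T}$. We do not claim optimality in (b) for $r\ge r^\star$. Theorem 2 concerns the worst class satisfying Assumption 2, and particular classes can be easier (Section 4.3).

## 2 Technical Overview

### 2.1 Replacing residuals by signs

Attach a learner to each point $z$ of a very fine grid, and let $w_t(z)$ be its output on $x_t$. Let $s_t(z)$ be the sign of $w_t(z)$. Whatever the label is, $w_t(z)\,(V(z,y_t)-s_t(z))\le0$. The regret guarantee then says that $\mathcal F$ cannot distinguish the true residuals at $z$ from these signs, provided $z$ is used often.

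The forecaster knows the signs before it predicts. It can therefore choose its predictions so that the signs at each point nearly cancel. A strategy for the sign preservation game does this using only $\mathrm{polylog}(\rho T)$ distinct points at any fixed accuracy. We call such a strategy a *balancer*.

### 2.2 From cancelling signs to cancelling contexts

Equal numbers of pluses and minuses do not suffice, because $\mathcal F$ may distinguish the contexts of the plus rounds from those of the minus rounds. So we run a second balancer separately on the rounds of each move of the first, and continue to depth $K$. Each prediction follows a uniformly random level. Mixing over the levels of a tree is familiar from [DDFG24, PR24, Pen25], where the tree partitions time into blocks. Here it partitions the rounds by earlier decisions.

Along a random branch, the empirical distributions of the contexts form a martingale. The error of level $k$ is controlled by its $k$-th increment. Online learnability forces the average increment to be $O((d/\log K)^\beta)$, and the horizon allows $K\approx\Lambda$.

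### 2.3 Moderate Lipschitz constants

For $\rho<T$, each predicted value serves a neighbourhood that shrinks as the value is reused. This is the zooming idea of [KSU08]; see also [HMRZ26]. It keeps the number of rarely used values small. A single potential then controls the deviations of all values on average, so no union bound is needed.

## 3 Preliminaries

**Notation.** Logarithms are natural, $\log^+:=\max\{\log,0\}$, and $T\ge2$. The expectation $\mathbb E_t$ conditions on the past, $x_t$ and $Y_t$. Write $\mathbf e_x$ for the unit mass at $x$. For a finitely supported signed measure $\mu$ on $\mathcal X$, define the seminorm $\|\mu\|:=\sup_{f\in\mathcal F}|\sum_x\mu(x)f(x)|$. Then
$$
\mathsf{SMCal}_r=\sum_p\frac{\|E_p\|^r}{n_p^{r-1}},\qquad E_p:=\sum_{t:\,p_t=p}V(p,y_t)\mathbf e_{x_t}.
$$

### 3.1 Two-Sided Learners

Any two learners can be combined by online gradient descent on their mixing weight, at an additional regret of $3\sqrt n$. Combine one copy of the given learner with the negation of a second copy that is fed $-\kappa_i$. The result is a *two-sided learner*, which satisfies
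$$
\Big\|\sum_{i\le n}\kappa_i\mathbf e_{x_i}\Big\|\le\sum_{i\le n}\kappa_iq_i(x_i)+R(n),\qquad R(n):=4d^\beta n^\alpha.\tag{2}
$$

Let $L:=\lceil\log_2(\rho T)\rceil$ and $\mathcal Z:=\{i2^{-L}:0\le i\le2^L\}$. A *cell* is an interval between adjacent points of $\mathcal Z$. Both algorithms keep one two-sided learner for each $z\in\mathcal Z$, created when first needed. We write $w_t(z)$ for the value of its current function at $x_t$.

### 3.2 Two-Point Hedging

The following device is standard [GJN+22, HLSS25].

**Lemma 1.** *Let $\Phi:\mathcal Z\to\mathbb R$ be determined by the past and $x_t$. Choose $u$ by any applicable rule:*

1. *If $\Phi(0)\ge0$, take $u=0$.*
2. *If $\Phi(1)<0$, take $u=1$.*
3. *If a cell $[z,z']$ has $\Phi(z)<0\le\Phi(z')$, draw $u\in\{z,z'\}$ so that $\mathbb E\,\Phi(u)=0$.*

*Then $\mathbb E_t[\Phi(u)V(u,y_t)]\le\max|\Phi|/T$. Some rule applies, and one can be found with $L+2$ evaluations of $\Phi$.*

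*Proof.* Under the first two rules the expectation is at most zero, by Assumption 1. Under the third it equals
$$\mathbb P(u=z')\,\Phi(z')\big(V(z',Y_t)-V(z,Y_t)\big)\le\rho2^{-L}\max|\Phi|.$$
If the first two rules do not apply, bisection finds a cell for the third. ∎

## 4 Algorithms

### 4.1 Achieving Multicalibration for Large $\rho$

A *pattern* is a function $s:\mathcal Z\to\{\pm1\}$ with $s(0)=-1$ and $s(1)=1$. A *move* for $s$ is one of the following:

- a *signed move* $(z,s(z))$ with $z\in\mathcal Z$;
- a *crossing*, which is a cell $[z,z']$ with $s(z)=-1$ and $s(z')=1$.

**Lemma 2 (Balancer).** *For each $\eta\in(0,\frac12]$, there are an integer $D\ge2$ with $\log D=O(\log(2L)\log\frac1\eta)$ and a deterministic online algorithm with the following properties. The algorithm answers each pattern with a move, after reading at most $L+2$ of its values. After any $n\le T$ patterns, it has used at most $D$ distinct moves, and*
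$$\sum_z|c(z)|\le\eta n,$$
*where $c(z)$ is the sum of the signs of its signed moves at $z$.*

The proof is in the appendix.

**Algorithm 1** (parameters $\eta$ and $K$). Keep one balancer for every sequence of fewer than $K$ moves, created when first needed. In round $t$:

1. Let $s_t(z)=1$ if $w_t(z)\ge0$, and $s_t(z)=-1$ otherwise.
2. If $s_t(0)=1$, predict $0$. Otherwise, if $s_t(1)=-1$, predict $1$. In either case set $h_t\equiv0$ and go to step 5.
3. For $k=1,\dots,K$, give $s_t$ to the balancer indexed by $(m_{t,1},\dots,m_{t,k-1})$, and call its answer $m_{t,k}$. Set
$$h_t(z):=\frac{s_t(z)}K\,\big|\{k:m_{t,k}=(z,s_t(z))\}\big|.$$
4. Draw $k\in[K]$ uniformly. If $m_{t,k}$ is a signed move at $z$, predict $z$. If it is a crossing, predict by rule 3 of Lemma 1 on that cell, with $\Phi=w_t$.
5. Observe $y_t$. For every $z$ with $z=p_t$ or $h_t(z)\ne0$, feed the learner at $z$ the context $x_t$ and the outcome $\frac12\big(\mathbb I[p_t=z]V(z,y_t)-h_t(z)\big)$.

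Call a sequence of at most $K$ moves a *node*. A round that reaches step 3 *visits* all prefixes of $(m_{t,1},\dots,m_{t,K})$. After round $T$, let $N_v$ be the number of visits to node $v$, and let $\mu_v$ be the empirical distribution of their contexts.

Now fix the transcript and pick a uniformly random round among those reaching step 3. Let $\mu_k$ be the distribution $\mu_v$ at the node of length $k$ that this round visits. Each $\mu_v$ is the weighted average over the children of $v$, so $\mu_0,\dots,\mu_K$ is a martingale. Define
$$
\Delta_r:=\frac1K\sum_{k=1}^K\mathbb E\|\mu_k-\mu_{k-1}\|^r,
$$
with $\Delta_r=0$ if no round reaches step 3.

**Lemma 3.** *Let $M:=6D^K$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathsf{SMCal}_r\le T\Delta_r+O\Big(\eta T+(dM)^\beta(KT)^\alpha+\sqrt{T\big(M+\log\tfrac2\delta\big)}\Big).
$$

*Proof.* At most $2+2\sum_{k=1}^KD^k\le M$ learners are ever updated, and at most $K$ are updated in each round.

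**Comparing residuals with signs.** Let
$$H_z:=\sum_th_t(z)\mathbf e_{x_t},\qquad G_t:=w_t(p_t)V(p_t,y_t)-\sum_zw_t(z)h_t(z).$$
We claim that $\mathbb E_tG_t\le1/T$. For a prediction made in step 2, this is Lemma 1. Otherwise $\mathbb E_tG_t$ is an average over the $K$ moves. A signed move at $z$ contributes $w_t(z)V(z,Y_t)-|w_t(z)|\le0$, and a crossing contributes at most $1/T$ by Lemma 1.

Apply (2) to each learner and sum, using the concavity of $R$. Since $|G_t|\le2$, Azuma's inequality gives, with probability at least $1-\delta/2$,
$$
\sum_z\|E_z-H_z\|\le\sum_tG_t+2MR(KT/M)=O\Big(\sqrt{T\log\tfrac2\delta}+(dM)^\beta(KT)^\alpha\Big).\tag{3}
$$

**Centering the signs.** For a visited node $v$ of length less than $K$, write $v(z,\sigma)$ for its extension by the signed move $(z,\sigma)$. Omitting unvisited nodes, we have $H_z=\frac1K\sum_{v,\sigma}\sigma N_{v(z,\sigma)}\mu_{v(z,\sigma)}$. Define
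$$
H'_z:=\frac1K\sum_{v,\sigma}\sigma N_{v(z,\sigma)}\big(\mu_{v(z,\sigma)}-\mu_v\big),\qquad
\nu_z:=\frac1K\sum_{v,\sigma}N_{v(z,\sigma)}=\sum_t|h_t(z)|.
$$
Then $H_z-H'_z=\frac1K\sum_vc_v(z)\mu_v$, where $c_v$ denotes the sign sums of the balancer at $v$. Lemma 2 and Jensen's inequality give, respectively,
$$
\sum_z\|H_z-H'_z\|\le\eta T,\qquad\sum_{z:\,\nu_z>0}\frac{\|H'_z\|^r}{\nu_z^{r-1}}\le T\Delta_r.\tag{4}
$$

**Relating $\nu_z$ to $n_z$.** Number the grid points in order of their first appearance in a signed move. Fix $A\subseteq[M]$. Let $A_t$ be the set of points that have received a number in $A$ before $p_t$ is drawn.

The variables $X_t:=\sum_{z\in A_t}|h_t(z)|-\mathbb I[p_t\in A_t]$ satisfy $|X_t|\le1$ and $\mathbb E_tX_t\le0$. Moreover, $\sum_{z\in A_T}(\nu_z-n_z)\le\sum_tX_t$. Azuma's inequality and a union bound over the $2^M$ sets $A$ give, with probability at least $1-\delta/2$,
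$$
\sum_z(\nu_z-n_z)_+=O\Big(\sqrt{T\big(M+\log\tfrac2\delta\big)}\Big).\tag{5}
$$

**Putting the bounds together.** Fix $z$ with $n_z>0$, and let $\theta:=\|E_z\|/n_z\in[0,1]$. Then
$$
\begin{aligned}
n_z\theta^r&=r\theta^{r-1}\|E_z\|-(r-1)\theta^rn_z\\
&\le r\|E_z-H'_z\|+(r-1)(\nu_z-n_z)_++\big[r\theta^{r-1}\|H'_z\|-(r-1)\theta^r\nu_z\big].
\end{aligned}
$$
The bracket vanishes if $\nu_z=0$. Otherwise it is at most $\|H'_z\|^r/\nu_z^{r-1}$, by Young's inequality. Sum over $z$ and apply (3), (4) and (5). ∎

It remains to bound $\Delta_r$. The next argument is in the spirit of martingale methods for superreflexive spaces [Pis75]. A combinatorial relative is the exponential relation between Littlestone dimension and its dual [HL26].

**Lemma 4.** *Let $K=2^n$ with $n\ge1$. Under Assumption 2, every martingale $\mu_0,\dots,\mu_K$ of finitely supported probability measures on $\mathcal X$, defined on a finite probability space, satisfies $\Delta_r=O((d/n)^{\beta r})$.*

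*Proof.* Let $\xi_1,\dots,\xi_n$ be independent uniform signs. Let $\pi_i$ be any finitely supported probability measure determined by $\xi_1,\dots,\xi_{i-1}$. Draw $x_i\sim\pi_i$, and feed the pairs $(x_i,\xi_i)$ to a two-sided learner.

The sum $\sum_i\xi_iq_i(x_i)$ is a martingale with increments bounded by one, so its $L_r$ norm is $O(\sqrt n)$. Also, $\sum_i\xi_i\pi_i$ is the conditional expectation of $\sum_i\xi_i\mathbf e_{x_i}$ given the signs. By Jensen's inequality and (2),
$$
\Big(\mathbb E\Big\|\sum_i\xi_i\pi_i\Big\|^r\Big)^{1/r}=O(d^\beta n^\alpha).\tag{6}
$$

Now run binary search for an index $k\in[K]$. In step $i$, let $j_i$ be the last index in the left half of the current range. Set $\xi_i=1$ if $k\le j_i$, and $\xi_i=-1$ otherwise. Define
$$S_k:=\sum_{i=1}^n\xi_i(2\mu_{j_i}-\mu_K).$$

Let $(\mathcal H_k)$ be the filtration of the martingale, and let $\partial_k:=\mathbb E[\,\cdot\mid\mathcal H_k]-\mathbb E[\,\cdot\mid\mathcal H_{k-1}]$. Since $\partial_k\mu_j=\mathbb I[j\ge k](\mu_k-\mu_{k-1})$, we have $\partial_k(2\mu_{j_i}-\mu_K)=\xi_i(\mu_k-\mu_{k-1})$. Hence $\partial_kS_k=n(\mu_k-\mu_{k-1})$. Conditional expectations contract $L_r$ norms, so
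$$
n^r\Delta_r\le\frac{2^r}K\sum_{k=1}^K\mathbb E\|S_k\|^r.
$$

Fix a realization of the martingale and let $k$ be uniform. The signs $\xi_i$ are then independent and uniform, and $j_i$ depends only on earlier signs. Apply (6) once with $\pi_i=\mu_{j_i}$ and once with $\pi_i=\mu_K$. This gives $n\Delta_r^{1/r}=O(d^\beta n^\alpha)$. ∎

**Proof of Theorem 1(a).** We may assume that $\Lambda$ exceeds a large constant and that $d\le\log(2+\Lambda)$, since otherwise the claimed bound is $\Omega(T)$.

Let $a:=\log\rho/\log T$ and $\eta:=1/\Lambda$. We have $L=O((1+a)\Lambda\log(2+a))$, so $\log(2L)=O(\log\Lambda\cdot\log(2+a))$. By Lemma 2,
$$
\log D=O\big(\log^2\Lambda\cdot\log(2+a)\big)=O\Big(\frac{\log^2\Lambda}{\Lambda}\log T\Big).
$$
We can therefore choose a power of two $K=\Theta(\Lambda/\log^2\Lambda)$ with $D^K\le T^{1/3}$.

The quantities $d$, $K$ and $\Lambda$ are all $O(\log T)$, and $M\le6T^{1/3}$. Hence $(dM)^\beta(KT)^\alpha+\sqrt{TM}=O(T/\Lambda)$, and Lemma 3 becomes
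$$
\mathsf{SMCal}_r\le T\Delta_r+O\Big(T/\Lambda+\sqrt{T\log\tfrac2\delta}\Big).\tag{7}
$$
Lemma 4 applies to every transcript, with $n=\log_2K=\Theta(\log\Lambda)$. This proves the bound.

The algorithm does not depend on $\delta$, so integrating the tail gives the bound in expectation. Each round evaluates $O(KL)$ learners and updates at most $K$ of them. ∎

### 4.2 Achieving the Optimal Rate for Moderate $\rho$

Let $\varepsilon_j:=\min\{1,(d/2^j)^\beta\}$. Number the rounds in which $z$ is predicted as its *visits* $1,2,\dots$. Visits $2^j,\dots,2^{j+1}-1$ form *stage $j$* of $z$. Each stage carries a weight, initially $2^j$. Write $j(z)$ for the stage of the next visit to $z$, and $\omega(z)$ for the current weight of that stage.

**Algorithm 2.** In round $t$:

1. For $u\in\mathcal Z$, let $\pi(u)$ be the smallest previously predicted $z$ with $|z-u|\le\varepsilon_{j(z)}/\rho$. If there is none, let $\pi(u)=u$.
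2. Define $\Phi(u):=\frac14\,\omega(z)\,\varepsilon_{j(z)}\,w_t(z)$, where $z=\pi(u)$.
3. Draw $u$ by Lemma 1 and predict $z=\pi(u)$.
4. Observe $y_t$. With $j=j(z)$ and $g_t:=w_t(z)V(z,y_t)$, multiply the weight of stage $j$ of $z$ by $1+\varepsilon_j(g_t-\varepsilon_j)/4$.
5. Feed $(x_t,V(z,y_t))$ to the learner at $z$, and record the visit.

Let $W_z$ be the total final weight of the stages that $z$ has begun. Let $\mathcal B_J:=\{z:2^J\le n_z<2^{J+1}\}$.

**Lemma 5.** *Algorithm 2 satisfies:*

1. *$|\mathcal B_J|\le3\rho/\varepsilon_J$ for every $J$;*
2. *$\mathbb E\sum_zW_z\le6T$;*
3. *$\|E_z\|/n_z=O\big(\varepsilon_J(1+d^{-1}\log^+(W_z/2^J))\big)$ for every $z\in\mathcal B_J$.*

*Proof.* **Counting the values.** Take two points of $\mathcal B_J$. When the later one was first predicted, the earlier one had $j(z)\le J+1$. Their distance therefore exceeds $\varepsilon_{J+1}/\rho\ge\varepsilon_J/(2\rho)$. This gives the first claim.

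**Bounding the weights.** Let $\Psi_t$ be $2T$ plus the net change of all weights through round $t$. The stages begun in $n$ visits to a point have total initial weight less than $2n$. Hence $\Psi_T\ge\sum_zW_z$, and $\Psi_{t-1}$ is at least the weight of any stage that could be used in round $t$. In particular, $\max|\Phi|\le\Psi_{t-1}$.

For $z=\pi(u)$ we have $|V(z,Y_t)-V(u,Y_t)|\le\varepsilon_{j(z)}$. Given $u$, the expected change in weight is therefore at most $\Phi(u)V(u,Y_t)$. Lemma 1 yields $\mathbb E_t\Psi_t\le(1+1/T)\Psi_{t-1}$, so $\mathbb E\Psi_T\le2eT$.

**Bounding the residuals.** The third claim is trivial if $2^J\le d$, so assume $2^J>d$. Using $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$, each stage $j\le J$ of $z$ satisfies
$$
\log\frac{W_z}{2^j}\ge\frac{\varepsilon_j}4\sum_{t\in\text{stage }j}g_t-\frac{2^j\varepsilon_j^2}2 .
$$
If $2^j\ge d$, then $2^j\varepsilon_j^2\ge d$, and it follows that
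$$
\sum_{t\in\text{stage }j}g_t\le2^j\varepsilon_j\Big(2+\frac4d\log^+\frac{W_z}{2^j}\Big).
$$
If $2^j<d$, the same inequality holds because $\varepsilon_j=1$.

Now $2^j\varepsilon_j\le2^{-(J-j)/2}\,2^J\varepsilon_J$ and $\log^+(W_z/2^j)\le\log^+(W_z/2^J)+J-j$. Sum over $j$ and apply (2), noting that $R(n_z)\le8\cdot2^J\varepsilon_J$. ∎

**Proof of Theorem 1(b).** Let $\varepsilon:=(\rho d/T)^{1/r^\star}$. We may assume $\varepsilon\le1$. Put $U:=\max\{1,\sum_zW_z/T\}$, so that $\mathbb EU\le7$. Put $T_J:=2^J|\mathcal B_J|\le T$. By Lemma 5,
$$
T_J\le3\rho2^J\quad\text{if }2^J<d,\qquad\quad T_J\le3\rho d\,\varepsilon_J^{-r^\star}=3T(\varepsilon/\varepsilon_J)^{r^\star}\quad\text{if }2^J\ge d.\tag{8}
$$

Suppose $r<r^\star$, and fix $\zeta\in(0,1)$ with $(1-\zeta)r^\star>r$. For $z\in\mathcal B_J$,
$$
\Big(1+\frac1d\log^+\frac{W_z}{2^J}\Big)^r=O\bigg(\Big(1+\frac{\log U}d\Big)^r\Big(1+\Big(\frac{W_z}{U2^J}\Big)^\zeta\Big)\bigg).
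$$
Hölder's inequality gives $\sum_{z\in\mathcal B_J}2^J(W_z/(U2^J))^\zeta\le T_J^{1-\zeta}T^\zeta$. With Lemma 5, this shows
$$
\mathsf{SMCal}_r=O\bigg(\Big(1+\frac{\log U}d\Big)^r\,T\sum_J\varepsilon_J^r\Big(\frac{T_J}T\Big)^{1-\zeta}\bigg).
$$

Split the sum into the ranges $2^J<d$; $2^J\ge d$ with $\varepsilon_J>\varepsilon$; and $2^J\ge d$ with $\varepsilon_J\le\varepsilon$. Use (8) in the first two ranges and $T_J\le T$ in the third. Each range is bounded by a geometric series of total $O(\varepsilon^r)$.

Since $\mathbb E(1+\log U)^r=O(1)$, the bound in expectation follows. For the high-probability bound, run the algorithm with $d+\log\frac1\delta$ in place of $d$. This preserves Assumption 2, and $U\le7/\delta$ with probability at least $1-\delta$.

For $r\ge r^\star$, run it with $d+\log\frac T\delta$ in place of $d$. On the event $U\le7/\delta$, Lemma 5 gives $\|E_z\|/n_z=O(\varepsilon_J)$. By (8), each of the $O(\log T)$ values of $J$ then contributes $O(\rho(d+\log\frac T\delta))$. In all cases a round evaluates $O(L)$ learners. ∎

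### 4.3 Bounds for Specific Hypothesis Classes

**Bounded sequential Rademacher complexity.** If the normalized sequential Rademacher complexity of $\mathcal F$ is $O(\sqrt{d/n})$, then a learner with regret $O(\sqrt{dn})$ exists ([RST15]; see also [HLSS25, Section 4.3]). The doubling trick removes the need to know $n$. A binary class of Littlestone dimension $d$ satisfies this complexity bound [ABD+21]. Theorem 1 applies to all such classes with $\alpha=\frac12$.

**Linear class.** Let the contexts lie in a Euclidean unit ball of any dimension, and let $\mathcal F=\{\langle\theta,\cdot\rangle:\|\theta\|_2\le1\}$. Here Algorithm 1 does better than the general rate, with no change to its parameters.

**Corollary 1.** *For the linear class, Algorithm 1 with online gradient descent achieves*
$$\mathbb E\,\mathsf{SMCal}_2=O\Big(\frac{T\log^2(2+\Lambda)}{1+\Lambda}\Big).$$
*If $T$ is large, $\rho\ge T^{12}$, and the dimension is large enough, then for the median every forecaster can be forced to have $\mathbb E\,\mathsf{SMCal}_2=\Omega(T/(1+\Lambda))$.*

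*Proof.* Here $\|\mu\|=\|\sum_x\mu(x)x\|_2$. Martingale increments are orthogonal, so $\Delta_2\le1/K$. The upper bound follows from (7). The lower bound is proved at the end of Section 5.1. ∎

## 5 Lower Bounds

Throughout this section, $V(p,y)=\mathbb I[y\le p]-\frac12$. Jensen's inequality gives $\mathbb E\,\mathsf{SMCal}_r\ge T(\mathbb E\,\mathsf{SMCal}_1/T)^r$, so it suffices to treat $r=1$.

### 5.1 Large $\rho$

The labels will increase with time. Thresholds on time would expose every forecaster, but they have Littlestone dimension about $\log_2T$. We hide the locations of future labels so that a much simpler class suffices. The shape of the tree is modelled on the lower bounds for sign preservation [QV21, DDF+25].

**Lemma 6.** *Let $m\ge2$ and $1\le K\le\ell$ be integers with*
$$T\le N:=\sum_{i\le K}\binom\ell i(m-1)^i\qquad\text{and}\qquad(4m)^\ell\le\rho.$$
*Let $h:=(m-1)K+1$. There is a finite family $\mathcal G$ of indicator functions, at most $h$ of which are nonzero at any context, for which an oblivious adversary satisfying Assumption 1 forces $\mathbb E\,\mathsf{SMCal}_1\ge T/12$.*

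*Proof.* **The tree.** The root has type $(\ell,K)$. A node of type $(i,j)$ is a leaf if $ij=0$. Otherwise it has $m$ ordered children: the first $m-1$ have type $(i-1,j-1)$, and the last has type $(i-1,j)$. By Pascal's rule there are $N$ leaves. Number them from left to right.

**The adversary.** Give the root the interval $[0,1)$. Cut the interval of each internal node into $m$ equal parts. Give its $i$-th child an independent, uniformly random quarter of the $i$-th part. All intervals are half-open.

In round $t$, the context is $t$ and $Y_t$ is uniform on the interval of leaf $t$. Its density is at most $(4m)^\ell$, so Assumption 1 holds. For the analysis, draw labels $y_1<\dots<y_N$ for all leaves.

**The class.** For $1\le j<N$, let $S_j$ consist of the leaves $t\le j$ below the lowest common ancestor of $j$ and $j+1$. Let $S_0=\emptyset$ and $S_N=[N]$. Let $\mathcal G$ consist of the indicators of these sets.

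If $t\in S_j$ with $j<N$, then $j$ is the last leaf of a non-last child of some ancestor of $t$. At that ancestor, $t$ also lies under a non-last child. There are at most $K$ such ancestors, so $t$ belongs to at most $h$ sets. The definition also gives the following fact.

$(\ast)$ If $j$ is the last leaf of a child of $v$, then $S_j$ contains every leaf $t\le j$ below $v$.

**The tests.** Let $j(p)$ be the number of labels that are at most $p$. Let $F_p(t):=2\,\mathbb I[t\in S_{j(p)}]-1$. Condition on $p_t=p$, on $y_1,\dots,y_t$, and on the intervals of all nodes on the paths to leaves $1,\dots,t$. There are three cases.

- If $p<y_t$, then $j(p)<t$. So $F_p(t)=-1$ and $F_p(t)V(p,y_t)=\frac12$.
- If $p=1$, or if $p\ge y_t$ lies in the interval of leaf $t$, then $j(p)\in\{N,t\}$. The product is again $\frac12$.
- Otherwise, let $v$ be the deepest ancestor of $t$ whose interval contains $p$. Then $p$ lies to the right of the child containing $t$. The quarters of the later children are independent of the conditioning. So with probability at least $\frac34$, the point $p$ lies in no child's interval, and then $(\ast)$ gives $F_p(t)=1$. The expected product is at least $\frac14$.

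Therefore $\mathbb E\sum_{t\le T}F_{p_t}(t)V(p_t,y_t)\ge T/4$. Since $F_p=2\mathbb I_{S_{j(p)}}-\mathbb I_{S_N}$, this sum is always at most $3\,\mathsf{SMCal}_1$. ∎

**Proof of Theorem 2(a).** Let $a:=\log\rho/\log T$. We choose the parameters of Lemma 6 in two cases.

*Case $a\ge12$.* Take $m=2$, $\ell=\lfloor\log_8\rho\rfloor$ and $K=\lceil4\Lambda\rceil$. For large $T$, we have $\ell\ge\frac a3\log T$ and $K\le2\log T$. Thus $\ell/K\ge a/6\ge(2+a)^{1/4}$, and
$$N\ge(\ell/K)^K\ge(2+a)^\Lambda=T.$$
In this case $h\le4\Lambda+2$.

*Case $a<12$.* Take $m=\lceil\log T\rceil$ and $\ell=K=\lceil\log_mT\rceil$. Then $N=m^\ell\ge T$. For large $T$, we also have $(4m)^\ell\le4m\,T^{1+\log4/\log m}\le\rho$. In this case $h=O(\log^2T)=O(\Lambda^2)$.

In both cases $\log h=O(\log(2+\Lambda))$. The class $\mathcal G$ has Littlestone dimension at most $d_0:=1+\log_2h$. Indeed, a learner can predict $0$ until its first mistake, and then run the halving algorithm on the at most $h$ sets that remain.

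By the results quoted in Section 4.3, $\mathcal G$ has a learner with regret
$$O(\min\{n,\sqrt{d_0n}\})\le C\,d_0^\beta n^\alpha,$$
where $C\ge1$ is an absolute constant. Let $\gamma:=\min\{1,(d/d_0)^\beta/C\}$. The class $\gamma\mathcal G$ satisfies Assumption 2, and Lemma 6 gives $\mathbb E\,\mathsf{SMCal}_1\ge\gamma T/12$. ∎

For the lower bound in Corollary 1, use the first case with the contexts $x_t=h^{-1/2}(\mathbb I[t\in S_j])_{j\in[N]}$. These lie in the unit ball, and the linear class contains $h^{-1/2}\mathcal G$. Hence $\mathbb E\,\mathsf{SMCal}_2\ge T/(144h)$.

### 5.2 Moderate $\rho$

As in the batch lower bound of [Oko26], we combine tests that punish inaccurate predictions with tests that fit the noise within one block. An additional family of square-summable tests avoids a logarithmic loss.

**Proof of Theorem 2(b).** Set
$$\varepsilon:=\min\{1,\rho d/T\}^{1/r^\star},\qquad N:=\lfloor\rho/(2\varepsilon)\rfloor,\qquad n:=\lceil T/N\rceil.$$
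Then $n\le1+4\varepsilon T/\rho\le5d\varepsilon^{-1/\beta}$. Since $\varepsilon\ge(\rho/T)^{1/3}$, we also have $n\ge(T/\rho)^{2/3}\ge\log T\ge\log N$.

**The adversary.** The contexts are $T$ distinct pairs $(j,i)\in[N]\times[n]$. At context $(j,i)$, the label is uniform on the interval of length $1/\rho$ centered at $\theta_j:=\frac14+j\varepsilon/\rho$. This interval lies in $[0,1]$, and Assumption 1 holds.

**The class.** For $k\in[N]$ and $s\in\{\pm1\}^n$, include the functions
$$
f_k(j,i)=\begin{cases}1/(k-j)&j\ne k,\\0&j=k,\end{cases}\qquad
f_{k,s}(j,i)=\begin{cases}\varepsilon\,\mathrm{sign}(k-j)&j\ne k,\\\varepsilon s_i&j=k.\end{cases}
$$
As vectors indexed by $j$, the functions $f_k$ have Euclidean norm at most $2$. Online gradient descent on their convex hull therefore has regret $O(\sqrt m)$ after $m$ steps.

There are at most $N2^n\le e^{2n}$ functions $f_{k,s}$, each bounded by $\varepsilon$. Exponential weights over them has regret
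$$O(\varepsilon\min\{m,\sqrt{nm}\})=O(\varepsilon n^\beta m^\alpha)=O(d^\beta m^\alpha).$$
Combining the two learners, we see that the class satisfies Assumption 2 after scaling by an absolute constant. We bound the error of the unscaled class.

**The tests.** For a prediction $p$, let $\theta_k$ be a nearest center. Let $s_i$ be the sign of $V(p,y_t)$ in the round with context $(k,i)$, chosen arbitrarily if there is no such round. Put $F_p:=f_k+f_{k,s}$.

Consider a round with context $(j,i)$ and prediction $p$. If $j=k$, then $F_p(x_t)V(p,y_t)=\varepsilon/2$. If $j\ne k$, then $F_p(x_t)$ does not depend on $s$, and
$$\mathrm{sign}(k-j)\,V(p,Y_t)\ge\tfrac12\min\{1,\varepsilon|k-j|\}.$$
The expected product is then at least
$$
\frac12\min\{1,\varepsilon|k-j|\}\Big(\frac1{|k-j|}+\varepsilon\Big)\ge\frac\varepsilon2 .
$$
Each $F_p$ is a sum of two members of the class, so $2\,\mathbb E\,\mathsf{SMCal}_1\ge\varepsilon T/2$. ∎

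## A Appendix: Construction of the Balancer

We use a variant of the sign preservation game. Cells are *requested* one at a time. For each request, a labeler either passes or attaches a sign to a dyadic interval containing the cell. A plus on $I$ dies when a later request lies to the right of $I$. A minus on $I$ dies when a later request lies to the left of $I$.

The strategy below follows the biased recursion of [DDF+25]. Reciprocal weights also appear in [Noa26], and sharper bounds for the standard game are in [Zou26]. We give a full proof because we also need the signs to occupy few locations.

### A.1 The Labeler

Fix an integer $B\ge0$. Set
$$q:=\lceil100\log(2L)\rceil,\qquad b:=1-1/q,\qquad g:=2^{1/q}\le1.01,\qquad\theta:=0.99.$$
Then $\theta^q\le1/(2L)$. We use Hölder's inequality in the form
$$
\sum_jc_jn_j^b\le\Big(\sum_jc_j^q\Big)^{1/q}\Big(\sum_jn_j\Big)^b.\tag{9}
$$

An *instance* has a dyadic interval $I$ and a bias $\lambda>0$. The labeler is the instance with $I=[0,1]$ and $\lambda=1$. On each of its first $B$ requests, an instance attaches a sign to $I$: plus if $\lambda\ge1$, and minus otherwise. After that, it passes if $I$ is a cell. If $I$ is not a cell, it forwards each request to a child instance on the half of $I$ containing that request.

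The forwarded requests are divided into *epochs*. An epoch that starts after $u$ forwarded requests has two parts.

- The *tilted part* consists of the next $u$ requests. It uses two fresh children, one per half, both with bias $\lambda\tau$.
- The *neutral part* is the maximal, possibly empty, run of further requests in the same half as the last tilted request. It uses one fresh child with bias $\lambda$.

The first epoch has $u=0$, and its neutral part is the initial run of requests in one half.

To define $\tau$, suppose that child $j$ has bias $\lambda\tau_j$ and has received $n_j$ requests. Let $P_0$ be the sum of $\tau_jn_j^b$ over the right-half children of finished epochs. Let $Q_0$ be the sum of $\tau_j^{-1}n_j^b$ over the left-half children of finished epochs. Take $\tau=6/5$ if $P_0\le Q_0$, and $\tau=5/6$ otherwise.

**Lemma 7.** *After $n$ requests, at most $2(6LB)^{1/q}n^b$ signs are alive.*

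*Proof.* Consider one instance. Let $P$ be $P_0$ plus the sum of $\tau_jn_j^b$ over all children of the current epoch. Let $Q$ be $Q_0$ plus the sum of $\tau_j^{-1}n_j^b$ over the same children.

**Bounding $P$ and $Q$.** Let $\gamma:=(1+2\theta^q)^{1/q}$. We show that, after $n$ forwarded requests,
$$\max\{P,Q\}\le\gamma n^b.\tag{10}$$
At the same time, we show by induction that at the start of every epoch,
$$
\max\{P_0,Q_0\}\le(1+\theta^q)^{1/q}u^b,\qquad P_0+Q_0\le1.4\,u^b.\tag{11}
$$
These inequalities are trivial for $u=0$. By symmetry, assume $P_0\le Q_0$. After $m\le u$ tilted requests, (9) and (11) give
$$
P\le0.7\,u^b+1.2\,g\,m^b,\qquad Q\le(1+\theta^q)^{1/q}u^b+\tfrac56\,g\,m^b.
$$
Since $\frac56g\le\theta$, (9) gives $Q\le\gamma(u+m)^b$. Since $m\le u$,
$$
P\le\tfrac12(0.7+1.2g)(u^b+m^b)\le\tfrac g2(0.7+1.2g)(u+m)^b\le\theta(u+m)^b.
$$
At $m=u$, the identity $u^b=\frac g2(2u)^b$ also gives $Q\le\frac{11}{12}g^2(2u)^b\le\theta(2u)^b$. Hence, after $m'$ neutral requests,
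$$
\max\{P,Q\}\le\theta(2u)^b+(m')^b\le(1+\theta^q)^{1/q}(2u+m')^b.
$$
This proves (10) throughout the epoch, and the first inequality of (11) for the next epoch.

Each child of this epoch enters exactly one of the next values of $P_0$ and $Q_0$. Their sum is therefore at most
$$
(1.4+1.2g)u^b+(m')^b\le1.32\big((2u)^b+(m')^b\big)\le1.4\,(2u+m')^b.
$$
This completes the induction.

**Counting live signs.** The last request of an epoch and the first request of the next lie in different halves. So all pluses from left-half children of finished epochs are dead. So are all minuses from right-half children of finished epochs.

Define $A_0^q=B$ and $A_i^q=B+\gamma^qA_{i-1}^q$. Consider an instance on an interval of $2^i$ cells that has received $n$ requests. We claim that it and its descendants have at most $\lambda A_in^b$ live pluses and at most $\lambda^{-1}A_in^b$ live minuses.

The instance handles $n':=\min\{n,B\}$ requests itself. These produce pluses only if $\lambda\ge1$, so they produce at most $\lambda B^{1/q}(n')^b$ pluses. If $i>0$, then by induction and (10) its children account for at most $\lambda A_{i-1}P\le\lambda A_{i-1}\gamma(n-n')^b$ live pluses. Now apply (9). The argument for minuses is the same, with $Q$ in place of $P$.

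Finally, $\gamma^q\le1+1/L$, so $A_L^q\le e(L+1)B\le6LB$. ∎

### A.2 Proof of Lemma 2

Let $G:=6L(4/\eta)^q$. Divide the input into phases of lengths $m=1,2,4,\dots$. Each phase starts with a fresh labeler with $B=\lfloor m/G\rfloor$, and with no tokens on the grid.

Within a phase, the sign sum at each point is represented by that many plus or minus tokens. Let $z^-$ be the largest point holding a minus token, or $0$ if there is none. Let $z^+$ be the smallest point holding a plus token, or $1$ if there is none. We maintain $z^-<z^+$. A pattern $s$ is answered as follows.

1. If $s(z^-)=1$, play $(z^-,1)$ and remove a minus token from $z^-$. Such a token exists because $s(0)=-1$.
2. Otherwise, if $s(z^+)=-1$, play $(z^+,-1)$ and remove a plus token from $z^+$.
3. Otherwise, let $\Pi$ be the projection onto $[z^-,z^+]$. Bisect $[0,1]$ down to a cell $J$, keeping $s\circ\Pi=-1$ at the left endpoint and $s\circ\Pi=1$ at the right endpoint. Request $J$ from the labeler.
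   - If it passes, play the crossing $J$.
   - If it attaches a plus to $I$, play $(\Pi(\max I),1)$ and add a plus token there.
   - If it attaches a minus to $I$, play $(\Pi(\min I),-1)$ and add a minus token there.

**Validity.** The endpoints of $J$ have different projections, so $J\subseteq[z^-,z^+]$ and $J$ is a crossing of $s$. The interval $I$ is one of the bisection intervals, so the signed moves agree with $s$. A new plus token lies in $(z^-,z^+]$, and a new minus token lies in $[z^-,z^+)$. Thus $z^-<z^+$ is preserved. At most $L+2$ values of $s$ are read.

**Imbalance.** A plus token created for $I$ lies at a point no larger than $\max I$. Suppose a later request $J$ lies to the right of $I$. At that moment, all plus tokens lie at points at least $z^+\ge\max J>\max I$, so this token has already been removed. The case of minus tokens is symmetric.

Every remaining token therefore corresponds to a live sign. By Lemma 7, a phase has at most $2(6LB)^{1/q}m^b\le\eta m/2$ tokens at any time. The lengths of the phases begun in the first $n$ steps sum to less than $2n$. Hence $\sum_z|c(z)|\le\eta n$.

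**Number of moves.** Call a dyadic interval *heavy* if it contains more than $B$ requests of the phase. At each depth there are at most $m/(B+1)\le G$ heavy intervals. Every crossing played is a heavy cell.

Signs are attached only to $[0,1]$ or to halves of heavy intervals. The endpoints of these intervals are $0$, $1$, or midpoints of heavy intervals. Projections and removals only reuse points that already hold tokens. So a phase uses at most $G+2(2+LG)\le4LG$ distinct moves.

Since $T\le2^L$, there are at most $L+1$ phases. We may take $D=\lceil8L^2G\rceil$, which satisfies $\log D=O(\log(2L)\log\frac1\eta)$. ∎
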